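# Global Optimization by Randomly Damped Polyak Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak step-size can oscillate on a non-convex loss. The ALI-G algorithm of Berrada, Zisserman and Kumar removes the oscillation with a small maximal learning-rate, but this also makes spurious local minima stable. We ask what happens if each step is instead multiplied by a uniform random number. The method then becomes a global optimizer, although it adds no noise to the gradient and never restarts. For analytic losses with quadratic growth, an outward gradient on the boundary and generic Hessians at the spurious critical points, we classify the closed sets in which the iterates can be trapped: they are finite unions of invariant subspaces and critical points. As a result, the method converges exponentially fast to a global minimum from every non-critical starting point if and only if no non-trivial invariant subspace misses the solutions. When such a subspace exists, it defeats every method that stays in the span of its gradients. Almost every small affine change of coordinates removes this obstruction. The results hold in every dimension and for any number of spurious local minima.

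## 1 Introduction

When a model interpolates its data, the minimum of every sample loss is known to be zero. ALI-G (Berrada et al., 2020) uses this to take the step-size $\ell/\|\nabla\ell\|^2$ of Polyak (1969), clipped at a maximal learning-rate $\eta$. Its authors motivate the clipping with a non-convex example on which the unclipped iterates oscillate, and they analyze the clipped method under the Restricted Secant Inequality (RSI).

Clipping has a cost that the RSI hides, because the RSI excludes spurious local minima. Near such a minimum the gradient is small and the loss is not, so the Polyak step throws the iterate out. A small $\eta$ disables this mechanism. This suggests a question: *can the oscillations be removed while the spurious minima stay unstable, and if so, where do the iterates go?*

Instability alone gives no answer. The iterates could wander forever among bad basins, or remain on a curved or fractal set. Each update explores only one line segment, so the usual argument for noisy methods, a lucky jump into the best basin, is unavailable. We show that every such trapping set must be flat.

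**Contributions.**

- We classify all traps of the damped Polyak step (Theorem 1).
- We give a necessary and sufficient condition for global convergence, with an exponential rate (Theorem 2). It holds in almost every system of coordinates (Corollary 1).
- We give the corresponding result without projection or maximal learning-rate (Theorem 3).
- We show by examples that the conclusion fails with a small maximal learning-rate, with a fixed damping factor, or if no mini-batch identifies the solutions.

To our knowledge, these are the first guarantees of exact global convergence for a Polyak method on a general class of losses with spurious local minima.

## 2 The Algorithm

### 2.1 Problem Setting

**Loss Function.** We minimize $f=\sum_{z\in\mathcal Z}\pi_z\ell_z$. The finite set $\mathcal Z$ indexes samples or mini-batches, drawn with probabilities $\pi_z>0$.

**Regularization.** As in ALI-G, the feasible set is a ball $\Omega=\{w\in\mathbb R^p:\|w\|\le R\}$, with Euclidean projection $\Pi$. Each $\ell_z$ is non-negative and $C^3$ on a neighborhood of $\Omega$.

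**Interpolation.** We assume that $S=\{w\in\Omega:f(w)=0\}$ is non-empty, and write $d(w)=\operatorname{dist}(w,S)$. A loss has *quadratic growth* if it is at least $\mu d^2$ on $\Omega$ for some $\mu>0$. This condition allows any number of spurious local minima.

**Assumptions.** The remaining assumptions concern only one index $0\in\mathcal Z$. For instance, $\ell_0$ may be the full-batch loss, drawn with an arbitrarily small positive probability. Let $Q=\{q\in\Omega\setminus S:\nabla\ell_0(q)=0\}$.

- **(A1)** $\ell_0$ is real-analytic near $\Omega$ and has quadratic growth.
- **(A2)** $\nabla\ell_0(w)^\top w>0$ on $\partial\Omega$.
- **(A3)** $\nabla^2\ell_0(q)$ is invertible for every $q\in Q$.
- **(A4)** The positive eigenvalues of $\nabla^2\ell_0(q)$ are simple for every $q\in Q$.

These assumptions make $Q$ finite (Appendix A).

### 2.2 The Randomized ALI-G Algorithm

**Algorithm 1** *Randomized ALI-G*

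> **Require:** $\eta\in(0,\infty]$ and $w_0\in\Omega$. For $t=0,1,\dots$:
> 1. Draw $z_t\sim\pi$ and $c_t\sim\mathrm{Unif}[0,1]$, independently of each other and of the past.
> 2. Set $\gamma_t=c_t\min\{\ell_{z_t}(w_t)/\|\nabla\ell_{z_t}(w_t)\|^2,\ \eta\}$, or $\gamma_t=0$ if the gradient vanishes.
> 3. Set $w_{t+1}=\Pi(w_t-\gamma_t\nabla\ell_{z_t}(w_t))$.

**Comparison with ALI-G.** The only new ingredient is $c_t$. The stabilizing constant $\delta$ is zero, as in the non-convex analysis of Berrada et al.

We call every finite $\eta$ *admissible*. We also call $\eta=\infty$ admissible when every $\ell_z$ has quadratic growth, as in the non-stochastic case $\mathcal Z=\{0\}$.

## 3 Justification and Analysis

The results of this section are proved in the appendix.

### 3.1 Traps

**Definition 1.** A *move* takes a point $w$ with $\nabla\ell_z(w)\ne0$ to $\Pi(w-\gamma\nabla\ell_z(w))$, where $0\le\gamma\le\ell_z(w)/\|\nabla\ell_z(w)\|^2$. A *trap* is a non-empty closed set $K\subset\Omega$, disjoint from $S$, that no move leaves.

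**Definition 2.** An affine subspace $A$ is *invariant* if $\nabla\ell_z(w)$ is parallel to $A$ for all $z$ and all $w\in A\cap\Omega$. It is an *obstruction* if it is invariant, has positive dimension and is disjoint from $S$. It is *linear* if it contains the origin.

Invariant subspaces typically come from symmetries, such as two neurons having equal weights.

**Theorem 1 (Traps Are Flat).** *Assume (A1)–(A4). A non-empty set $K\subset\Omega\setminus S$ is a trap if and only if it is a finite union of slices $E\cap\Omega$, with $E$ a linear obstruction, and of points at which all the gradients vanish.*

The proof uses the blow-up of the Polyak step-size near a spurious critical point. This blow-up stretches the tangent cone of a trap into a subset of the trap. It also permits steps close to the inverse eigenvalues of the Hessian, and these turn any curvature of the trap into a new tangent direction.

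### 3.2 Global Convergence

**Theorem 2 (Necessary and Sufficient Condition).** *Assume (A1)–(A4).*

*(i) Suppose that there is no linear obstruction. Then there exist $\eta_0<\infty$ and $s\in(0,1)$ with the following property. For every admissible $\eta\ge\eta_0$ there are $C_\eta,\kappa_\eta>0$ such that, for all $w_0\in\Omega\setminus Q$ and all $T$,*

$$\mathbb E[f(w_T)]\le C_\eta\Big(1+\sum_{q\in Q}\|w_0-q\|^{-s}\Big)\exp(-\kappa_\eta T).$$

*Moreover, $w_t$ converges almost surely to a point of $S$.*

*(ii) Suppose that $E$ is a linear obstruction. Consider any method whose iterates lie in $\Omega$ and in the linear span of $w_0$ and the past gradients. If $w_0\in E$, then $f(w_t)\ge\min_{E\cap\Omega}f>0$ for all $t$.*

Part (ii) covers projected SGD with any schedule, momentum or weight decay. Thus, if any of these methods can reach the solutions from every $w_0\notin Q$, then so does Algorithm 1 with a large $\eta$. The next result shows that obstructions are exceptional, and removes (A4).

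**Corollary 1 (Generic Coordinates).** *Assume (A1)–(A3). For Lebesgue-almost every $(M,b)\in\mathbb R^{p\times p}\times\mathbb R^p$ near $(I,0)$, the losses $w\mapsto\ell_z(Mw+b)$ satisfy (A1)–(A4) and have no linear obstruction. Hence Theorem 2(i) applies to them.*

### 3.3 The Unconstrained Case

We now remove the projection and the sampling, so that every update is a multiple of the exact gradient. Invariance is understood with $\Omega=\mathbb R^p$.

**Theorem 3 (No Hyper-Parameter).** *Let $f\ge0$ be analytic on $\mathbb R^p$ and have a zero. Suppose that $\nabla f(w)^\top w\ge f(w)>0$ for $\|w\|\ge R$, and that $\ell_0=f$ satisfies (A1), (A3) and (A4) on the ball of radius $R$. Then the iteration*

$$w_{t+1}=w_t-c_t\frac{f(w_t)}{\|\nabla f(w_t)\|^2}\nabla f(w_t)$$

*converges almost surely to a global minimizer from every $w_0\notin Q$ if and only if there is no affine obstruction. In that case the convergence is almost surely exponentially fast.*

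## 4 Related Work

**Polyak Step-Sizes Without Convexity.** Convergence to the global minimum has been studied under the RSI (Berrada et al., 2020), the Polyak–Łojasiewicz inequality (Loizou et al., 2021) and quasar-convexity (Gower et al., 2021). Each of these rules out spurious local minima. Quadratic growth, the weakest condition in the hierarchy of Karimi et al. (2016), does not. Our Lemma 1 is a version of the local "aiming" argument of Liu et al. (2023).

Orabona and D'Orazio (2025) show that the minimum of a smooth convex function with quadratic growth is unstable when its value is underestimated, and treat this as a failure mode. Lemma 2 is a randomized form of that instability.

**Random Relaxed Newton Methods.** The closest result in spirit is due to Sumi (2021). For complex polynomials in one variable, he proves that Newton's method with a random relaxation factor converges almost surely from every non-critical point. His factor is complex, so the noise has the dimension of the space, and the modulus of a polynomial has no spurious local minima. Our factor is one real number in any dimension. Raydan and Svaiter (2002) earlier used random relaxation for steepest descent on quadratics.

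**Loss-Dependent Noise.** Wojtowytsch (2021) proves almost sure exponential convergence of SGD in the presence of local minima. He does not need analyticity, but assumes noise that can carry the iterate directly into the low-loss region. Engquist et al. (2022) and Huynh and Engquist (2026) obtain global convergence by adding state-dependent Gaussian noise. Theorem 1 takes the place of these assumptions on the noise.

**Step-Sizes as Controls.** Cancelling an eigen-component with the step $1/\lambda$ is classical for Richardson's iteration, whose reachable sets are studied by Jordan (2008). Josz and Ouyang (2025) show that any local minimum of a smooth semialgebraic function can be reached from a suitable initialization. Our question concerns every initialization.

## 5 Examples

### 5.1 A Small Maximal Learning-Rate

Take a single loss with a non-degenerate spurious local minimum $q$, and let $\eta<2/\lambda_{\max}(\nabla^2f(q))$. Near $q$ we have $w_{t+1}-q=(I-\gamma_t\bar H_t)(w_t-q)$, where the averaged Hessian $\bar H_t$ has eigenvalues in $(0,2/\eta)$. A small ball around $q$ is therefore never left. The *lower* bound on $\eta$ in Theorem 2 cannot be dropped.

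### 5.2 A Fixed Damping Factor

Fix $c\in(0,1]$ and let

$$f(w)=w^2\exp\big(a(w^2-1)+b(w^2-1)^2\big),\qquad a=\tfrac c4-1,\quad b=\tfrac12-\tfrac{3c}{32}.$$

With $\psi=f'/f$ we have $w\psi(w)/2=1+(a-2b)w^2+2bw^4$. As a quadratic in $w^2$, this has discriminant $49c^2/256-c<0$. Thus $f$ satisfies the RSI, and Theorem 3 gives convergence from every starting point.

With $c_t\equiv c$, however, the update is the odd map $N(w)=w-c/\psi(w)$. From $\psi(1)=c/2$ and $\psi'(1)=-c/4$ we obtain $N(1)=-1$ and $N'(1)=0$. The cycle $\{-1,1\}$ attracts an open set of starting points.

### 5.3 No Identifying Mini-Batch

Let $\ell_1=w^2(w-2)^2$, $\ell_2=w^2(w-3)^2$ and $R=4$. Then $S=\{0\}$, and $f$ has quadratic growth while neither sample loss does. On $[2,3]$, the two Polyak steps cover the fractions $w/(4w-4)\le1$ and $w/(4w-6)\le1$ of the distance to $2$ and to $3$. Hence $[2,3]$ is a trap, and it is not enough to impose (A1) on the average.

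### 5.4 Newton's Method with Real Damping

Let $P$ be a complex polynomial of degree at least two such that $P$ and $P'$ have simple roots. Then $f=|P|^2$ satisfies the hypotheses of Theorem 3. Indeed, $\nabla f(w)^\top w/f(w)\to2\deg P$ at infinity, and at a root of $P'$ the Hessian has eigenvalues $\pm2|PP''|$. The update is $w\mapsto w-\frac{c_t}{2}P(w)/P'(w)$.

A line without roots, moved onto the real axis, is invariant exactly when $P'/P$ is real on it, that is, when the roots are symmetric about it. So this iteration converges almost surely from every non-critical point if and only if every axis of symmetry of the roots passes through a root.

## 6 Discussion

One random scalar per iteration removes the oscillations of the Polyak step-size and preserves its ability to leave spurious minima. Under our assumptions, the only remaining obstacle is one shared by all gradient-span methods.

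The constants in Theorem 2 come from compactness and may be very large. We claim neither polynomial complexity nor an advantage over random restarts. Assumptions (A2) and (A3) also exclude networks with continuous rescaling symmetries. Extending Theorem 1 to manifolds of critical points is a natural next step.

## References

- L. Berrada, A. Zisserman, M. P. Kumar. Training neural networks for and by interpolation. ICML, 2020. arXiv:1906.05661.
- B. Engquist, K. Ren, Y. Yang. An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv preprint, 2022.
- R. Gower, O. Sebbouh, N. Loizou. SGD for structured nonconvex functions: learning rates, minibatching and interpolation. AISTATS, 2021.
- E. Huynh, B. Engquist. Convergence of a randomized Newton method in nonconvex optimization. arXiv:2609.10465, 2026.
- J. Jordan. Reachable sets of numerical iteration schemes. PhD thesis, Würzburg, 2008.
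- C. Josz, W. Ouyang. Reachability of gradient descent. arXiv:2509.12165, 2025.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML, 2016.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers. NeurIPS, 2023.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. AISTATS, 2021.
- F. Orabona, R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219, 2025.
- B. Polyak. Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys., 1969.
- M. Raydan, B. Svaiter. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. Comput. Optim. Appl., 2002.
- H. Sumi. Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. Comm. Math. Phys., 2021. arXiv:1608.05230.
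- S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type, Part I. arXiv:2105.01650, 2021.

## A Local Behavior of the Update

We write $w^+$ for the result of one iteration from $w$, with index $z$, multiplier $c$ and step-size $\gamma$. We set $\mathsf P\varphi(w)=\mathbb E[\varphi(w^+)]$.

**Lemma 1 (Attraction).** *There are $r_0>0$, $\kappa\in(0,1)$ and $\eta_1<\infty$ such that the following hold for $\eta\ge\eta_1$.*

*(a) If $\ell_z$ has quadratic growth and $0<d(w)\le r_0$, then $\nabla\ell_z(w)\ne0$, $\|w^+-w\|\le d(w)$ and $d(w^+)^2\le(1-c\kappa)d(w)^2$.*

*(b) If $\eta$ is admissible, there is $r\in(0,r_0]$, depending on $\eta$, such that $d(w)\le r$ implies $d(w^+)\le r_0$ and $\mathbb E[d(w^+)^2]\le(1-\pi_0\kappa/4)d(w)^2$.*

*Proof.* Let $\bar w\in S$ be nearest to $w$, and write $u=w-\bar w$, $d=\|u\|$ and $g=\nabla\ell_z(w)$. Both $\ell_z$ and its gradient vanish at $\bar w$. Taylor's formula gives uniform constants $\beta,\tau>0$ with

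$$\ell_z(w)\le\beta d^2/2,\qquad\|g\|\le\beta d,\qquad g^\top u\ge2\ell_z(w)-\tau d^3.$$

Since $\gamma\|g\|^2\le\ell_z(w)$ and $\Pi$ is non-expansive,

$$d(w^+)^2\le\|u-\gamma g\|^2\le d^2-3\gamma\ell_z(w)+2\gamma\tau d^3.\tag{1}$$

Let $\mu$ be a growth constant common to the losses that have quadratic growth. Set $r_0=\mu/\tau$, $\eta_1=\mu/\beta^2$ and $\kappa=\mu^2/\beta^2\le1/4$.

In case (a) we have $\tau d^3\le\ell_z(w)$. Hence $g^\top u\ge\ell_z(w)>0$, which gives the first two claims. Also $\gamma\ge c\mu/\beta^2$, so (1) gives $d(w^+)^2\le d^2-\gamma\ell_z(w)\le(1-c\kappa)d^2$.

For $\eta=\infty$, (b) follows from (a) with $r=r_0$. For finite $\eta$, (1) gives $d(w^+)^2\le(1+2\eta\tau d)d^2$ for every $z$. Combining this with (a) for $z=0$ proves (b) with $r=\min\{r_0/2,\ \pi_0\kappa/(8\eta\tau)\}$. ∎

By (a), $Q$ stays away from $S$ and is therefore compact. By (A3) its points are isolated, so it is finite. By (A2), both $Q$ and $S$ lie in the interior of $\Omega$.

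**Lemma 2 (Repulsion).** *There are $s,\theta\in(0,1)$ and $b,\eta_2<\infty$ such that $\Phi(w)=\sum_{q\in Q}\|w-q\|^{-s}$ satisfies $\mathsf P\Phi\le\theta\Phi+b$ on $\Omega\setminus Q$, for all $\eta\in[\eta_2,\infty]$. In particular, iterates started outside $Q$ almost surely avoid $Q$.*

*Proof.* Let $k_s=2^s/(1-s)$. For $A\ge0$,

$$\mathbb E|1-cA|^{-s}\le k_s\min\{1,A^{-s}\}.\tag{2}$$

For $A\le1$ this follows from $|1-cA|\ge1-c$. For $A>1$ the expectation equals $(1+(A-1)^{1-s})/((1-s)A)$, and the numerator is at most $2(A/2)^{1-s}$ by concavity.

Choose $s$ with $(1-\pi_0)k_s<1$. Then choose $A_0$ with $\theta:=(1-\pi_0)k_s+\pi_0k_sA_0^{-s}<1$.

Fix $q\in Q$, and write the length of the unprojected step as $cA_z\|w-q\|$. The unprojected point is at distance at least $|1-cA_z|\,\|w-q\|$ from $q$. If the projection is active, then $w^+\in\partial\Omega$. Hence

$$\|w^+-q\|^{-s}\le|1-cA_z|^{-s}\|w-q\|^{-s}+(R-\|q\|)^{-s}.$$

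As $w\to q$, the ratio $\|\nabla\ell_0(w)\|/\|w-q\|$ is bounded below by (A3), and $\ell_0/\|\nabla\ell_0\|^2\to\infty$. So there are $\rho$ and $\eta_2$ such that the index $z=0$ has $A_z\ge A_0$ whenever $\|w-q\|\le\rho$ and $\eta\ge\eta_2$. For these $w$, (2) bounds the expectation of the first term by $\theta\|w-q\|^{-s}$. For all other $w$, it bounds it by $k_s\rho^{-s}$. Summing over $q$ concludes the proof. ∎

## B Detailed Results on Traps

Lemmas 3 and 4 hold both for the ball and, under the hypotheses of Theorem 3, for $\Omega=\mathbb R^p$. In the latter case $f$ grows at least linearly along rays, so it attains its minimum on every non-empty closed set.

A *free move* takes $w$, with $\nabla\ell_0(w)\ne0$, to a point $w-\gamma\nabla\ell_0(w)\in\operatorname{int}\Omega$, where $0<\gamma<\ell_0(w)/\|\nabla\ell_0(w)\|^2$. These conditions are open in $(w,\gamma)$. A non-empty closed subset of $\Omega$ is *stable* if it is disjoint from $S$ and no free move leaves it. Every trap is stable.

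### B.1 Local Structure

**Lemma 3.** *Let $K$ be stable, and let $q$ minimize $\ell_0$ on $K$. Then $q\in Q$. Moreover, there are subspaces $V_1,\dots,V_J$, each spanned by eigenvectors of $H=\nabla^2\ell_0(q)$ with positive eigenvalues, such that:*

1. *$(q+V_j)\cap\Omega\subset K$;*
2. *$\nabla\ell_0\in V_j$ on $(q+V_j)\cap\Omega$;*
3. *$K$ coincides with $\bigcup_j(q+V_j)$ near $q$.*

*Proof.* If $\nabla\ell_0(q)\ne0$, a short gradient step is a free move, by (A2) if $q\in\partial\Omega$, and it lowers $\ell_0$. Hence $q\in Q$.

Write
$$K_q=K-q,\qquad g(x)=\nabla\ell_0(q+x)=Hx+O(\|x\|^2),\qquad T_\gamma(x)=x-\gamma g(x).$$
For small $x\neq0$, the Polyak step-size at $q+x$ is at least a positive constant times $\|x\|^{-2}$. Consequently, for $\gamma\ge0$ in any fixed bounded range, $T_\gamma$ maps all sufficiently small points of $K_q$ into $K_q$.

Let $\lambda_1,\dots,\lambda_k$ be the positive eigenvalues of $H$, with unit eigenvectors $e_1,\dots,e_k$. Let $\mathcal C$ be the tangent cone of $K_q$ at $0$, that is, the closed cone of all limits of $x_n/s_n$ with $x_n\in K_q$ and $s_n\downarrow0$.

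**Step 1: $\mathcal C$ is a union of coordinate subspaces.** Applying $T_\gamma$ to $x_n$ gives $(I-\gamma H)\mathcal C\subset\mathcal C$ for all $\gamma\ge0$. By taking limits of products, $e^{-tH}\mathcal C\subset\mathcal C$ for $t\ge0$. Minimality of $q$ gives $u^\top Hu\ge0$ on $\mathcal C$. A component of $u$ with a negative eigenvalue would make this form negative at $e^{-tH}u$ for large $t$. Thus $\mathcal C\subset\operatorname{span}(e_1,\dots,e_k)$.

Let $u\in\mathcal C$ have support $\mathcal I$ in this basis, and let $V=\operatorname{span}(e_i:i\in\mathcal I)$. Consider the map

$$(\gamma_i)_{i\in\mathcal I}\longmapsto\prod_{i\in\mathcal I}(I-\gamma_iH)\,u\in V.\tag{3}$$

It vanishes at $\gamma_i=1/\lambda_i$. Its Jacobian there is diagonal, with entries $-\lambda_iu_i\prod_{j\in\mathcal I\setminus\{i\}}(1-\lambda_i/\lambda_j)$, which are non-zero by (A4). So $\mathcal C$ contains a neighborhood of $0$ in $V$, and therefore all of $V$.

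It follows that $\mathcal C$ is a finite union of coordinate subspaces. Let $V_1,\dots,V_J$ be the maximal ones. If $\mathcal C=\{0\}$, then $q$ is isolated in $K$ and the lemma holds, so we assume otherwise.

Take $v\in V_j\setminus\{0\}$ with $q+v\in\operatorname{int}\Omega$. Choose $x_n\in K_q$ with $x_n/s_n\to-H^{-1}v\in V_j$. For large $n$, the step-size $1/s_n$ gives a free move from $q+x_n$, and $T_{1/s_n}(x_n)\to v$. Since $K$ is closed, claim 1 follows.

**Step 2: the maximal subspaces are invariant.** Let $V=V_j$, with index set $\mathcal I$, and let $P^\perp$ be the projection on $V^\perp$. Suppose that $P^\perp g$ does not vanish identically near $0$ on $V$. Let $N$ be the lowest non-zero homogeneous term of its Taylor series on $V$. Its degree $m$ is at least $2$.

Represent points as $sx+s^my$, with $x\in V$ and $y\in V^\perp$. The $V$-component of $g(sx+s^my)$ is $sHx+O(s^2)$, and

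$$P^\perp g(sx+s^my)=s^m\big(Hy+N(x)\big)+O(s^{m+1}).$$

In the coordinates $(x,y)$, the map $T_\gamma$ therefore becomes a map $T^s_\gamma$ that extends analytically to $s=0$, with

$$T^0_\gamma(x,y)=\big((I-\gamma H)x,\ (I-\gamma H)y-\gamma N(x)\big).$$

Let $\Lambda$ be the composition of the maps $T^0_{1/\lambda_i}$, $i\in\mathcal I$, in a fixed order. Then $\Lambda(x,y)=(0,By+\nu(x))$ for some function $\nu$, where $B=\prod_{i\in\mathcal I}(I-H/\lambda_i)$. By (A4), $B$ is invertible on $V^\perp$.

Choose $x_0\in V$ with support $\mathcal I$ and $N(x_0)\ne0$. Choose $\gamma_0>0$ so small that $x_1=(I-\gamma_0H)x_0$ also has support $\mathcal I$. By claim 1, for small $s>0$ both families

$$(x_1,0)\qquad\text{and}\qquad T^s_{\gamma_0}(x_0,0)$$

represent points of $K_q$. At $s=0$ they equal $(x_1,0)$ and $(x_1,-\gamma_0N(x_0))$. These have different images under $\Lambda$, so for at least one family the image is $(0,n)$ with $n\ne0$.

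Apply the steps $T^s_{\gamma_i}$, $i\in\mathcal I$, to that family, and fix $v\in V$ with support $\mathcal I$. At $s=0$, the first component of the result is the map (3) with $u=x_1$. The implicit function theorem gives step-sizes $\gamma_i(s)\to1/\lambda_i$ for which this component equals $s^{m-1}v$. The second component then tends to $n$.

The corresponding point of $K_q$ is $s^m(v+n+o(1))$, so $v+n\in\mathcal C$. Its support strictly contains $\mathcal I$. By Step 1, this contradicts the maximality of $V$. Hence $P^\perp g$ vanishes on $V$ near $0$, and analytic continuation on the convex slice gives claim 2.

**Step 3: there are no other points near $q$.** Let $P_j^\perp$ be the projection on $V_j^\perp$, and let $D(x)=\min_j\|P_j^\perp x\|$ be the distance to $\mathcal C$. By compactness of the unit sphere,

$$D(x)=o(\|x\|)\quad\text{as }x\to0\text{ in }K_q.\tag{4}$$

Claim 2 gives $P_j^\perp g(x)=HP_j^\perp x+O(\|x\|\,\|P_j^\perp x\|)$. If $e_i\in V_j$, then $I-H/\lambda_i$ is invertible on $V_j^\perp$. Hence there is $a\in(0,1)$ such that, for all sufficiently small $\epsilon>0$ and $y$,

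$$\|P_j^\perp T_{(1-\epsilon)/\lambda_i}(y)\|\ge a\|P_j^\perp y\|\qquad\text{whenever }e_i\in V_j.\tag{5}$$

Fix $L\ge1$ such that $\|I-\gamma H\|\le L$ and $\|T_\gamma(y)\|\le L\|y\|$ for small $y$ and $0\le\gamma\le1/\min_i\lambda_i$. Neither $a$ nor $L$ depends on $\epsilon$.

A *sweep* from $x\in K_q$ runs through $i=1,\dots,k$. If the current point $y$ has $|y_i|\ge\epsilon\|x\|$, it is replaced by $y'=T_{(1-\epsilon)/\lambda_i}(y)$. Otherwise it is left unchanged. Call the final point $\hat x$. In what follows $x$ is sufficiently small, depending on $\epsilon$, so that $\hat x\in K_q$.

When a step is taken, $y_i'=\epsilon y_i+O(\|x\|^2)$, and therefore

$$\tfrac12\epsilon^2\|x\|\le|y_i'|\le2\epsilon L^k\|x\|.$$

If $e_i\notin V_j$, then $\|P_j^\perp y'\|\ge|y_i'|$. Together with (5), this gives $D(y')\ge\min\{aD(y),\epsilon^2\|x\|/2\}$. Hence

$$D(\hat x)\ge a^k\min\{D(x),\ \epsilon^2\|x\|/2\}.$$

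After its turn, coordinate $i$ is at most $2\epsilon L^k\|x\|$ in absolute value, whether or not a step was taken. Each later step multiplies it by at most $L$ and adds $O(\|x\|^2)$. Thus $|\hat x_i|\le3\epsilon L^{2k}\|x\|$ for all $i\le k$. By (4), the component of $\hat x$ orthogonal to $e_1,\dots,e_k$ has norm at most $\|\hat x\|/2$. Therefore $\|\hat x\|\le6\sqrt k\,L^{2k}\epsilon\|x\|$.

Now fix $\epsilon$ so that $6\sqrt k\,L^{2k}\epsilon\le a^k/2$. For every small $x\in K_q\setminus\mathcal C$ we obtain $\hat x\notin\mathcal C$ and

$$\|\hat x\|\le\frac{\|x\|}2,\qquad\frac{D(\hat x)}{\|\hat x\|}\ge\min\Big\{2\frac{D(x)}{\|x\|},\ \epsilon^2\Big\}.$$

Repeated sweeps from such an $x$ would give points of $K_q$ tending to $0$ whose ratio $D/\|\cdot\|$ is eventually at least $\epsilon^2$. This contradicts (4) and proves claim 3. ∎

### B.2 Global Structure

**Lemma 4.** *Every stable set $K$ is a finite union of slices $(q+V)\cap\Omega$, where $q\in Q$, $V$ is spanned by eigenvectors of $\nabla^2\ell_0(q)$ with positive eigenvalues, and $\nabla\ell_0\in V$ on the slice.*

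*Proof.* Let $\mathcal A$ be the family of all such subspaces $q+V$ whose slice lies in $K$. It is finite by (A4). Let $w\in K$. If $w\in Q$, then $\{w\}\in\mathcal A$.

Otherwise, let $O$ be the set of points reached from $w$ by finitely many free moves. Since free moves are defined by open conditions, $\overline O\subset K$ is stable. Lemma 3 applied to $\overline O$ gives an open set $U$ that meets $O$ and satisfies $O\cap U\subset\bigcup\mathcal A$.

Thus, for some $n$, the step-sizes $(\gamma_1,\dots,\gamma_n)$ of the free paths from $w$ that end in $U$ form a non-empty open set. This set is covered by finitely many relatively closed sets, one for each member of $\mathcal A$. So on some open box of step-sizes, all the paths end in a single $A\in\mathcal A$.

Varying $\gamma_n$ alone gives two distinct points of $A$ on a line through the previous point of the path. Since $A$ is affine, that previous point also lies in $A$. By backward induction, $w\in A$. ∎

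**Proof of Theorem 1.** The sets in the statement are traps, because $\Pi$ preserves linear subspaces.

Conversely, let $K$ be a trap. Apply Lemma 4 and keep only the members of $\mathcal A$ that are maximal for inclusion. Let $A=q+V$ be one of them.

The points of $A\cap\operatorname{int}\Omega$ that belong to no other member are dense in $A\cap\Omega$. A short move from such a point, with any index $z$, stays in $K$ and hence in $A$. By continuity of the gradients, $A$ is invariant. In particular, if $A$ is a point, all the gradients vanish there.

It remains to show that $0\in A$ when $V\ne\{0\}$. Suppose not, and let $H=\nabla^2\ell_0(q)$. For $y\in A\setminus\Omega$ and small $s>0$, the move with $z=0$ and $\gamma=1/s$ takes $q-sH^{-1}(y-q)\in K$ to $\Pi(y+O(s))$. Hence $Ry/\|y\|\in K$.

A single member $A'$ contains $Ry/\|y\|$ for all $y$ in some relatively open subset of $A$. The map $y\mapsto y/\|y\|$ is analytic on $A$, so this holds for all $y\in A$. Letting $y$ tend to infinity in two opposite directions shows that $A'$ contains two antipodal points. Therefore $A'$ is linear, and so it strictly contains $A$. This contradicts maximality. ∎

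## C Detailed Convergence Results

**Lemma 5 (Reachability).** *Suppose that there is no linear obstruction, and let $X\subset\Omega\setminus Q$ be compact. There are $N_0$, $a_0>0$ and $\eta_3<\infty$ such that, for all $\eta\in[\eta_3,\infty]$ and $w_0\in X$, the iterates enter $\{d<r_0\}$ within $N_0$ steps with probability at least $a_0$. The same holds in the setting of Theorem 3 if there is no affine obstruction.*

*Proof.* Let $w\in X$, and suppose that no finite sequence of moves leads from $w$ into $\{d<r_0\}$. A move is continuous in its starting point and its multiplier wherever the gradient is non-zero. So the closure of the set reachable from $w$ is a trap. Since $w\notin Q$, Theorem 1 places $w$ in a linear obstruction, which is a contradiction. In the unconstrained case, Lemma 4 gives an affine obstruction instead.

Fix a successful sequence from $w$. By continuity, it still succeeds when the starting point and the multipliers vary in small neighborhoods, and its Polyak step-sizes remain bounded. For $\eta$ above this bound, clipping is inactive along these paths. The probability of following one of them is then bounded below, uniformly near $w$. A finite subcover of $X$ concludes the proof. ∎

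### C.1 The Constrained Case

**Proof of Theorem 2.** For (ii), the iterates stay in $E\cap\Omega$ by induction. This set is compact and disjoint from $S$.

For (i), take $\Phi,\theta,b$ from Lemma 2. Increase $b$ so that $b\ge1$ and $\Phi\le b$ on $\{d\le r_0\}$. Set $B=b/(1-\theta)$ and $L=2B/(1-\theta)$. None of these depends on $\eta$. Apply Lemma 5 to $X=\{\Phi\le L\}$, and let $\eta_0=\max\{\eta_1,\eta_2,\eta_3\}$.

Fix an admissible $\eta\ge\eta_0$, take $r$ from Lemma 1(b), and define on $\Omega\setminus Q$

$$h=\min\{d/r,1\}^2,\qquad W=\Phi\,\mathbf 1_{\{d>r\}}.$$

By Lemma 1(b), $\mathsf Ph\le(1-\pi_0\kappa/4)h$ on $\{d\le r\}$. Elsewhere $h=1$. Hence $\mathsf Ph\le h$ everywhere.

Next, $\mathsf PW\le\theta W+bh$. On $\{d>r\}$ this follows from Lemma 2. On $\{d\le r\}$ we have $d(w^+)\le r_0$, so $W(w^+)\le b\,h(w^+)$ and $\mathsf PW\le bh$. By iteration,

$$\mathsf P^NW\le\theta W+Bh\qquad\text{for all }N\ge1.\tag{6}$$

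From $\{d<r_0\}$, a fixed number of steps with $z=0$ and $c\ge1/2$ leads into $\{d\le r/2\}$, by Lemma 1(a). So there are $N\ge1$ and $a>0$ such that, from any point of $X$, the set $\{h\le1/4\}$ is reached within $N$ steps with probability at least $a$. Optional stopping for the supermartingale $h(w_t)$ gives $\mathsf P^Nh\le1-3a/4$ on $X$.

A point with $W\le L$ either has $d\le r$, or lies in $X$ and has $h=1$. With $a_1=\min\{3a/4,\pi_0\kappa/4\}$, we conclude that $\mathsf P^Nh\le(1-a_1)h$ on $\{W\le L\}$.

Let $\xi=a_1/(2B)$ and $G=h+\xi W$. On $\{W\le L\}$, (6) gives

$$\mathsf P^NG\le(1-a_1/2)h+\theta\xi W.$$

On $\{W>L\}$ we have $h=1$ and $B\le(1-\theta)W/2$, so

$$\frac{\mathsf P^NG}{G}\le\frac{1+\xi W(1+\theta)/2}{1+\xi W}\le\frac{1+\xi L(1+\theta)/2}{1+\xi L}<1.$$

Thus $\mathsf P^NG\le\lambda G$ on $\Omega\setminus Q$ for some $\lambda<1$. Using $\mathsf Ph\le h$ again,

$$\mathbb E[h(w_T)]\le\lambda^{\lfloor T/N\rfloor}\big(1+\xi\Phi(w_0)\big).$$

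Since $f\le\beta d^2/2$ and $d^2\le\max\{r,2R\}^2h$, this is the claimed bound.

By Markov's inequality and the Borel–Cantelli lemma, $d(w_t)$ almost surely decays exponentially. The step lengths are at most $\eta\beta\,d(w_t)$ if $\eta<\infty$, and eventually at most $d(w_t)$ if $\eta=\infty$. They are therefore summable, and $w_t$ converges to a point of $S$. ∎

**Proof of Corollary 1.** By (A2), $\ell_0$ has no critical point, and hence no zero, in a thin shell around $\partial\Omega$. For $(M,b)$ near $(I,0)$, the new solutions and critical points are thus the preimages of the old ones, and (A1)–(A3) persist.

For $q\in Q$, let $\tilde q=M^{-1}(q-b)$ and $\tilde H=M^\top\nabla^2\ell_0(q)M$. The function

$$(M,b)\longmapsto\det[\tilde q,\ \tilde H\tilde q,\ \dots,\ \tilde H^{p-1}\tilde q]$$

is rational. It is not identically zero: by (A3), we can choose $M$ so that $\tilde H$ is diagonal with distinct entries, and then $b$ so that $\tilde q=(1,\dots,1)$, which gives a Vandermonde determinant. Hence, for almost every $(M,b)$, it is non-zero for all $q\in Q$. A symmetric matrix with a cyclic vector has simple eigenvalues, so (A4) holds.

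Suppose that $E$ is a linear obstruction for the new losses. Then $E\cap\Omega$ is a trap, so it contains some $\tilde q$ by Lemma 3. Differentiating the invariance at $\tilde q$ gives $\tilde HE\subset E$. Since $\tilde q$ is cyclic, $E=\mathbb R^p$, which contains the solutions. This is a contradiction. ∎

### C.2 The Unconstrained Case

**Proof of Theorem 3.** An affine obstruction contains points outside $Q$, and iterates started there never leave it. This proves necessity.

Suppose now that there is no obstruction, and let $\mathcal B$ be the ball of radius $R$. Decrease $r_0$ so that $\mathcal G=\{d<r_0\}$ lies in the interior of $\mathcal B$. The proof of Lemma 1(a) also applies without projection. So once the iterates enter $\mathcal G$, they stay there and almost surely converge exponentially fast to a point of $S$. It remains to show that the event $F$ that they never enter $\mathcal G$ has probability zero.

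Each step from a non-critical point is uniform on a segment, so the iterates almost surely avoid $Q$. Choose an open neighborhood $U\subset\operatorname{int}\mathcal B$ of $Q$ such that $f/\|\nabla f\|\ge6R$ on $U\setminus Q$. Let $X=\{\|w\|\le2R\}\setminus(U\cup\mathcal G)$. We use four facts.

1. By Lemma 5 and the Markov property, almost surely on $F$ the compact set $X$ is visited only finitely often.
2. Outside $\mathcal B$, we have $\|w^+\|^2\le\|w\|^2-c\,f(w)^2/\|\nabla f(w)\|^2$. The ratio is bounded below on bounded shells, and $\sum_t c_t=\infty$ almost surely. Hence $\mathcal B$ is almost surely visited infinitely often.
3. From $U\setminus Q$, the next iterate has norm greater than $2R$ with probability at least $1/2$.
4. A segment that starts at a point of norm greater than $2R$ and meets $\mathcal B$ has length at least $R$ in the shell $\{R\le\|w\|\le2R\}\subset X$, and length at most $2R$ in $\mathcal B$. From such a point, landing in $X$ is therefore at least half as likely as landing in $\mathcal B$.

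By facts 1–3, almost surely on $F$ the iterates eventually stay in $U\cup\{\|w\|>2R\}$ and visit both parts infinitely often. So they jump infinitely often from $\{\|w\|>2R\}$ into $\mathcal B$.

By Lévy's conditional Borel–Cantelli lemma, a sequence of adapted events almost surely occurs infinitely often exactly when its conditional probabilities have an infinite sum. With fact 4, this shows that $X$ is visited infinitely often, almost surely on $F$. By fact 1, $F$ has probability zero. ∎
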